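\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Nclt}{N_{\mathrm{CLT}}}

\title{Tight relative estimation of a product of many Bernoulli means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph*{Abstract}
Take $m$ coins with unknown chances of heads, whose product is to be estimated with relative error $\epsilon$ and failure probability $\delta$. For one coin, a first stage that learns the factor $1-p$ brings the number of flips down to what the Central Limit Theorem predicts. This work finds the optimal number of flips, including the leading constant, when $m$ is allowed to grow. There is a threshold at $m^{3/2}\epsilon^{-1}\sqrt{\ln(1/\delta)}$ flips. Above it the prediction is correct. Below it the prediction can be wrong by a power of $m$, and the correct value is given by an explicit minimization in one variable. Outside two boundary windows, an algorithm that is valid for all inputs comes arbitrarily close to this value. A matching local lower bound holds for every adaptive algorithm.

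\section{Introduction}

Suppose coin $i$ lands heads with unknown probability $p_i\in(0,1]$ for $i=1,\ldots,m$, and that all flips are independent. The quantity to be estimated is $Z=p_1\cdots p_m$. Such products are the basis of the reduction from counting to sampling \cite{JVV}. They also give the reliability of a series system whose components are tested separately.

An algorithm may use extra randomness, and may choose each coin to flip after seeing all earlier flips. It is an $(\epsilon,\delta)$-\emph{randomized approximation scheme} (ras) if for every $p$ its output satisfies
\[
\PP(|\hat Z/Z-1|>\epsilon)\le\delta .
\]
Its running time is $\E(T)$, where $T$ counts the flips. Throughout, $\epsilon,\delta\in(0,1/2]$ and
\[
L=\ln\frac4\delta,\quad v=\frac{\epsilon^2}{2L},\quad b=\frac{2L}{\epsilon},\qquad
q_i=1-p_i,\quad \lambda_i=-\ln p_i,\quad \sigma_i=\sqrt{q_i/p_i}.
\]
Call $\lambda_i$ the \emph{rate} of coin $i$. Informally, $v$ is the variance that an estimate of $\ln Z$ can afford, and $b$ is the order of the number of flips needed to notice that a coin has rate $3\epsilon$ rather than $0$.

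For $m=1$, Dagum, Karp, Luby, and Ross \cite{DKLR} found the running time up to a constant factor. Huber's \textsf{GBAS} \cite{Hub17} needs about $1/(pv)$ flips. Huber then gave a two-stage method \cite{Hub22} designed to reach the Central Limit Theorem (CLT) value $(1-p)/(pv)$ as $\epsilon$ and $\delta$ go to zero. For a product, the CLT together with Neyman's allocation \cite{Ney} suggests the value
\[
\Nclt=(\sigma_1+\cdots+\sigma_m)^2/v .
\]
Here the factors $1-p_i$ are worth much more than a constant. Without them the expression is at least $m^2/v$. With them, and with all $p_i=1-1/m$, it is about $m/v$.

Adaptive designs for a product of a fixed number of means have been studied under squared error loss \cite{HS,BTT}. For many strata, Carpentier and Munos \cite{CM} found, up to a logarithm, the worst case order of the excess variance over Neyman's allocation. Bounds that are tight up to constant factors are known for sampling in blocks \cite{NRTT} and for the fraction of positively biased coins in a population \cite{LV}. These results do not give the leading term for a given list of many coins with small $q_i$. The difficulty is that a first stage cannot tell such coins apart until they show tails, and the search for those tails can be the main cost.

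The answer is as follows. Let $\kappa=\sqrt{v/m}$. Call a coin \emph{heavy} if $\lambda_i>\kappa$ and \emph{light} otherwise. With $w_n(0)=0$, set
\[
S=\sum_{i\text{ heavy}}\sigma_i,\qquad
w_n(\lambda)=\frac{\lambda^2}{e^{n\lambda}-1},\qquad
W(n)=\sum_{i=1}^m w_n(\lambda_i),
\]
\begin{equation}\label{eq:N}
N=N(p)=\inf\left\{mn+\frac{S^2}{v-W(n)}\;:\;n>0,\ W(n)<v\right\}.
\end{equation}
The first term pays for flipping every coin $n$ times in search of a tail. Correcting for the coins that this search misses uses up $W(n)$ of the variance. The second term pays for Neyman's allocation with the variance that is left.

Put $\zeta=N/(m^{3/2}v^{-1/2})$. A sequence of problems $(m,p,\epsilon,\delta)$ is \emph{admissible} if
\[
\epsilon\to0,\qquad \delta\to0,\qquad N/(mb)\to\infty,\qquad\text{and either }\zeta\to0\text{ or }\zeta\to\infty .
\]
So only the windows $N=O(mb)$ and $N\asymp m^{3/2}v^{-1/2}$ are left out. Nothing else is assumed about the growth of $m$ or the sizes of the $p_i$.

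\begin{theorem}\label{thm:upper}
For every $\alpha>0$ there is an algorithm that is an $(\epsilon,\delta)$-ras for all $m$, $\epsilon$ and $\delta$, and that satisfies $\limsup\E(T)/N\le1+\alpha$ along every admissible sequence.
\end{theorem}

A ras built for one vector $p$ already knows where to look, so the lower bound uses a random neighbor $p^*$ of $p$. If $\zeta\to\infty$, take $p^*=p$. If $\zeta\to0$, hold fixed the $\lceil L\rceil$ coins of largest rate, and call the other positions the \emph{pool}. Each pool position independently receives the rate of a uniformly chosen pool coin. If the chosen rate $\lambda$ is below $\kappa$, it is rounded to $\kappa$ with probability $\lambda/\kappa$ and to $0$ otherwise. Since $\kappa N/m=\zeta\to0$, this rounding cannot be seen in a single coin with $O(N/m)$ flips.

\begin{theorem}\label{thm:lower}
Along every admissible sequence, $N(p^*)/N\to1$ in probability. Choose any ras for each problem, possibly with knowledge of $p$, and run it on $p^*$. Then for every $\alpha>0$,
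\[
\PP(T\le(1-\alpha)N)\to0 .
\]
\end{theorem}

The two theorems locate the point at which the factors $1-p_i$ can no longer all be regained.

\begin{corollary}\label{cor}
Let $\epsilon,\delta\to0$. Both of the following kinds of sequence are admissible.
\begin{enumerate}
\item If $\Nclt/(mb+m^{3/2}v^{-1/2})\to\infty$, then $N\sim\Nclt$.
\item Fix $x>0$. Let $k$ coins have rate $\lambda=\sqrt{xv/k}$ and the others rate $0$, where $L/k\to0$ and $k/m\to0$. Then $\Nclt\sim kx/\lambda$, while $N\sim m\ln(1+x)/\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
The light coins add at most $m\sqrt{2\kappa}$ to $\sum\sigma_i$, and $m^2\kappa/v=m^{3/2}v^{-1/2}$. So in the first case $S^2/v\sim\Nclt$. As $N\ge S^2/v$, the sequence is admissible with $\zeta\to\infty$. Taking $n=\sqrt\zeta/\kappa$ gives $W(n)\le m/n^2=v/\zeta$ and $mn=N/\sqrt\zeta$. Hence
\begin{equation}\label{eq:super}
N\sim S^2/v\quad\text{whenever }\zeta\to\infty .
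\end{equation}
In the second case $W(n)<v$ exactly when $n>\ln(1+x)/\lambda$, and $S^2/v\sim kx/\lambda=o(m/\lambda)$. This gives the value of $N$. Then $N/(mb)\asymp\sqrt{k/L}$ and $\zeta\asymp\sqrt{k/m}$.
\end{proof}

In the second case $\Nclt\asymp k^{3/2}v^{-1/2}$, and $k/m$ may go to zero as slowly as desired. So the threshold in the first case cannot be lowered. Taking $k\asymp m^{2/3}L^{1/3}$ makes $N$ larger than $\Nclt+mb$ by a factor of order $(m/L)^{1/3}$.

Several ingredients are classical. The sum $W(n)$ is the variance of a Horvitz--Thompson estimate \cite{HT}. Unbiased estimation under inverse sampling goes back to Haldane \cite{Hal} and DeGroot \cite{DeG}. Sampling further after a find, and then conditioning on the unordered data, is familiar from survey sampling \cite{Mur,Tho}. The lower bound uses the change of measure of Lai and Robbins \cite{LR}, with a separate alternative for each kind of answer as in \cite{DK}. The new steps are a search that gives exactly unbiased estimates of $Z^b$ and $Z^{-b}$, and a pair of alternatives that is built from the depths to which an algorithm has searched.

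Section 2 builds the algorithm and proves Theorem \ref{thm:upper}. Section 3 proves Theorem \ref{thm:lower}, and Section 4 lists what remains open.

\section{The search and allocate algorithm}

Fix $\eta>0$ below a suitable absolute constant, with $1/\eta$ an integer. Put
\[
\theta=\eta^{1/3},\qquad J=\eta^{-4},\qquad n_0=\lceil Jb\rceil .
\]
The letter $C$ stands for absolute constants and $C_\eta$ for constants that depend only on $\eta$. The symbol $o(\cdot)$ refers to an admissible sequence with $\eta$ fixed, and $\|\cdot\|$ is the $L^2$ norm. Note that $b^2v=2L\ge1$, so $n_0^2v\ge\eta^{-8}$.

\subsection{Preliminary estimates}

The following facts are elementary. The product $nw_n(\lambda)$ decreases in $n$. The function $\lambda\mapsto\ln(w_n(\lambda)/\lambda)$ is concave, with slope in $[-n,0]$. For $c\ge0$,
\begin{equation}\label{eq:w}
\lambda e^{-n\lambda}/n\le w_n(\lambda)\le n^{-2},\qquad w_{n+c}(\lambda)\le e^{-c\lambda}w_n(\lambda).
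\end{equation}
Also $\sigma^2=e^\lambda-1\ge\lambda$, and $\sigma^2\le2\lambda$ when $\lambda\le1$. With $\bar n=N/m$,
\begin{equation}\label{eq:id}
\zeta=\bar n\kappa,\qquad \bar n^2v=\zeta^2m,\qquad \bar nv/\kappa=\zeta m,\qquad m^2\kappa=Nv/\zeta,\qquad S^2\le Nv .
\end{equation}

\begin{lemma}\label{lem:count}
Let $\mu=m\min(1,4\zeta)$. Then for every $x>0$,
\begin{equation}\label{eq:mass}
\sum_{\lambda_i\le x}\lambda_i\le\bar nv\,e^{\bar nx},\qquad \sum_i\min(1,\lambda_i/\kappa)\le\mu .
\end{equation}
Along an admissible sequence, $\mu\ge1$ eventually, $\mu^2\kappa=o(Nv)$, $\mu^{3/2}v^{-1/2}=o(N)$, and $b\sum_i1/p_i=o(N)$.
\end{lemma}

\begin{proof}
Since $W$ is continuous and decreasing, \eqref{eq:N} gives $W(\bar n)\le v$. The first bound now follows from \eqref{eq:w}. The second needs proof only if $\zeta<1/4$. Rates up to $1/\bar n$ contribute at most $e\bar nv/\kappa=e\zeta m$. Larger rates are heavy, and their number is at most $S\sqrt{\bar n}\le\zeta m$.

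The next three claims follow from \eqref{eq:id} and $\zeta m\ge\bar n\sqrt v$. Finally $\sum1/p_i=m+\sum\sigma_i^2\le2m+S^2$, and $bS^2\le\epsilon N$.
\end{proof}

\subsection{Searching for tails}

Let $G$ be the number of tails before the $k$th head of a coin with mean $p$. For real $y<k$, set
\[
\psi_k(G,y)=\prod_{j=k}^{k+G-1}\left(1-\frac yj\right).
\]
The binomial series gives
\begin{equation}\label{eq:psi}
\E\,\psi_k(G,y)=p^k\sum_{g\ge0}\binom{k-y+g-1}{g}q^g=p^y .
\end{equation}
The algorithm uses $y=\pm b$. The following procedure treats one coin, given an integer $n\ge n_0$.

\paragraph*{\textsf{search}}
\begin{enumerate}
\item Flip once. If the result is a tail, declare the coin \emph{found} and return $R^+=R^-=1$.
\item Starting afresh, flip until there are $n$ heads. If no tail appears, the coin is not found. Return $R^+=R^-=1$.
\item Otherwise the coin is found. Continue the run of step 2 until it has $t=n/\eta$ heads, and let $G$ be its total number of tails. Return
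\[
R^\pm=\frac{1-\psi_t(G,n\mp b)}{1-\psi_t(G,n)} .
\]
\end{enumerate}

Write $\omega=-b^{-2}\ln(R^+R^-)$. This observable quantity plays the part of a variance.

\begin{lemma}\label{lem:search}
The procedure \textup{\textsf{search}} has these properties.
\begin{enumerate}
\item $\E[\ind(\text{not found})+\ind(\text{found})R^\pm p^{\pm b}]=p^{\pm b}$.
\item $\PP(\text{found})=1-p^{n+1}$, and the mean number of flips is at most $n+1+t\,\PP(\text{found})$.
\item $0\le\omega\le C/n^2$ and $\E\,\omega\le(1+C\eta)\,w_{(1-2\eta)n}(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean number of flips is $1+p[n+(1-p^n)(t-n)]/p$, which gives part 2. For the other parts, assume $p<1$ and condition on reaching step 2.

Imagine the run always continued to $t$ heads. Given $G$, all ways of placing the tails in the $t$ gaps before the heads are equally likely. The first $n$ gaps are empty with probability $\psi_t(G,n)$. So \eqref{eq:psi} gives $\E[\ind(\text{found})R^\pm]=1-p^{n\mp b}$. Part 1 follows from $p^n+(1-p^{n\mp b})p^{\pm b}=p^{\pm b}$.

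For part 3, put $H=\sum_{j=t}^{t+G-1}1/j$ and $\Phi(y)=-\ln\psi_t(G,y)$. For $0\le y<t$,
\begin{equation}\label{eq:Phi}
\Phi(0)=0,\qquad H\le\Phi'(y)\le\frac{Ht}{t-y},\qquad 0\le\Phi''(y)\le\Phi'(y)^2 .
\end{equation}
In step 3, $-b^2\omega$ is a second difference of $F=\ln(1-e^{-\Phi})$. So for some $y\in[n-b,n+b]$,
\[
\omega=-F''(y)=\frac{(\Phi')^2}{4\sinh^2(\Phi/2)}-\frac{\Phi''}{e^\Phi-1}\ge0 .
\]
Let $n'=(1-\eta)n\le n-b$. By \eqref{eq:Phi},
\[
\omega\le\frac{(1+C\eta)H^2}{4\sinh^2(n'H/2)}=\frac{(1+C\eta)\,w_{n'}(H)}{1-e^{-n'H}},
\]
which is at most $C/n^2$. Given $G$, step 3 is reached with probability $1-e^{-\Phi(n)}\le(1+C\eta)(1-e^{-n'H})$. Hence $\E\,\omega\le(1+C\eta)\E\,w_{n'}(H)$.

By concavity there is a constant $z\in[0,n']$ with $w_{n'}(H)\le(H/\lambda)\,w_{n'}(\lambda)e^{-z(H-\lambda)}$. For $y=(1-\eta)z$, \eqref{eq:Phi} gives $\Phi(y)\le zH$. Since $\psi_t$ is convex in $y$, \eqref{eq:psi} may be differentiated under the expectation. Therefore
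\[
\E[He^{-zH}]\le\E[\Phi'(y)e^{-\Phi(y)}]=\lambda e^{-y\lambda}.
\]
So $\E\,w_{n'}(H)\le e^{\eta n\lambda}w_{n'}(\lambda)\le w_{(1-2\eta)n}(\lambda)$ by \eqref{eq:w}.
\end{proof}

\subsection{Allocating flips to the coins that were found}

Let $X_i$ be the number of flips of coin $i$ needed for $J$ heads. Let $Y_i$ be the number needed for $J$ tails in a separate run. Suppose $p_i<1$. The variables $p_iX_i/J$ and $q_iY_i/J$ have mean 1. By \eqref{eq:psi} with $y=1$, their reciprocals have mean at most $J/(J-1)$.

Let $\Gamma=(p_iX_i/J)^{\pm1/2}(q_iY_i/J)^{\pm1/2}$ with any choice of the two signs. Then $\|\Gamma\|$ and $\|1/\Gamma\|$ are at most $J/(J-1)$. Jensen's inequality gives $\E\,\Gamma\ge1-1/J$, and so
\begin{equation}\label{eq:pilot}
\|\Gamma-1\|\le CJ^{-1/2}=C\eta^2 .
\end{equation}

The next procedure takes a set $\cD$ of $d$ coins with $p_i<1$, and a target $v_1\in[\eta v,v]$.

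\paragraph*{\textsf{allocate}}
\begin{enumerate}
\item Let $r=J\lceil\eta^{-2}+\sqrt{d/v}\,\rceil$. For $i\in\cD$, observe $X_i$ and $Y_i'=\min(Y_i,r)$. Put $s_i=\sqrt{X_i/Y_i'}$ and $u_i=J/\sqrt{X_iY_i'}$.
\item Let $k_i=\lceil n_0+u_i\sum_{j\in\cD}s_j/v_1\rceil$. Flip coin $i$ afresh until it has $k_i$ heads, and let $G_i$ count the tails.
\item Return $P^\pm=\prod_{i\in\cD}\psi_{k_i}(G_i,\pm b)$.
\end{enumerate}

\begin{lemma}\label{lem:alloc}
The outputs satisfy $\E P^\pm=\prod_{\cD}p_i^{\pm b}$. With probability at least $1-C\eta$,
\[
-b^{-2}\ln(P^+P^-)\le v_1+C\eta v .
\]
With $S_\cD=\sum_\cD\sigma_i$, the mean number of flips is at most
\[
(1+C\eta)S_\cD^2/v_1+C_\eta\Big(b\sum\nolimits_{\cD}1/p_i+d^{3/2}v^{-1/2}\Big).
\]
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:psi}. Replacing $Y_i$ by $Y_i'$ can only increase $s_i$ and $u_i$. So \eqref{eq:pilot}, the triangle inequality, and Markov's inequality show that with probability at least $1-C\eta$,
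\[
\sum s_i\ge(1-\eta)S_\cD\quad\text{and}\quad\sum q_i/u_i\le(1+\eta)S_\cD .
\]
On this event $\sum q_i/k_i\le(1+C\eta)v_1$. Because $k_i\ge n_0$,
\[
-b^{-2}\ln(P^+P^-)\le(1+C\eta)\sum_i\sum_{j=k_i}^{k_i+G_i-1}\frac1{j(j+1)}
=(1+C\eta)\sum_i\frac1{k_i}\cdot\frac{G_i}{k_i+G_i}.
\]
The fraction $G/(k+G)$ has mean at most $q$ by concavity. It differs from $q$ by at most $|pG-qk|/k$, so its variance is at most $q/k$. Given step 1, and on the event above, the last sum thus has mean at most $(1+C\eta)v_1$ and variance at most $Cv/n_0^2\le C\eta^8v^2$. Chebyshev's inequality proves the second claim.

Step 1 takes at most $\sum(J/p_i+r)$ flips on average. Given step 1, step 2 takes on average at most
\[
(n_0+1)\sum1/p_i+\Big(\sum s_i\Big)\Big(\sum u_i/p_i\Big)\Big/v_1 .
\]
The cap at $r$ adds at most $2\sqrt{J/(rp_i)}\le2\sqrt{J/r}\,(1+\sigma_i)$ to $\|s_i\|$ and to $\|u_i/p_i\|$. By \eqref{eq:pilot}, both sums in parentheses have norm at most $(1+C\eta)S_\cD+2d^{3/4}v^{1/4}$. The Cauchy--Schwarz inequality finishes the proof.
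\end{proof}

\subsection{Choosing the depth of the search}

The best $n$ depends on $p$, and must be learned at a cost of $o(N)$. This is done with small random subsets of the coins. The \emph{grid} consists of the numbers $\lceil n_0(1+\eta)^j\rceil$ for $j\ge0$, up to and including the first that exceeds $1/(\eta\kappa)$. Let $\Omega(n)=\sum_i\E\,\omega_i$, where $\omega_i$ comes from \textsf{search} at depth $n$ on coin $i$.

\paragraph*{\textsf{survey}}
\begin{enumerate}
\item For each grid point $n$ but the last, select each coin independently with probability $\rho_n=(n_0/n)^{3/2}$. Run \textsf{search} on the selected coins, and put $\hat\Omega(n)=\sum\omega_i/\rho_n$. At the last point put $\hat\Omega=0$.
\item Let $r=\max(n_0,\lceil2J/(\eta^2\kappa)\rceil)$ and $\rho=n_0/r$. For each coin observe $X_i$, and draw an indicator $I_i$ of mean $\rho$. Run toward $J$ tails for at most $r$ flips if $I_i=1$, and at most $n_0$ flips otherwise. Put
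\[
\hat S=\sum_i\sqrt{X_i/Y_i}\,\big[\ind(Y_i\le n_0)+\rho^{-1}I_i\ind(n_0<Y_i\le r)\big].
\]
\end{enumerate}

Call a grid point \emph{accurate} if $|\hat\Omega(n)-\Omega(n)|\le\eta\max(v,\Omega(n))$. These events are independent for different grid points.

\begin{lemma}\label{lem:survey}
On average \textup{\textsf{survey}} uses at most $C_\eta b\sum1/p_i$ flips. With probability at least $1-\eta$, all grid points are accurate. Along an admissible sequence, $\E|\hat S^2-S^2|\le(C\eta+o(1))Nv$.
\end{lemma}

\begin{proof}
Grid point $n$ costs at most $C_\eta mn_0(n_0/n)^{1/2}$ flips on average, and these terms decrease geometrically. Step 2 costs at most $\sum(J/p_i+2n_0)$.

At the last grid point $\Omega\le Cm/n^2\le\eta v$, so that point is accurate. At any other point, $\hat\Omega(n)$ is unbiased with variance at most $C\Omega(n)/(\rho_nn^2)$. It is inaccurate with probability at most $C/(\eta^2v\rho_nn^2)\le C\eta^6(n_0/n)^{1/2}$. These probabilities add to at most $\eta$.

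Let $S'=\sum\sqrt{X_i/Y_i}\,\ind(Y_i\le r)$. A heavy coin has $q_i\ge\kappa/2$, so $\PP(Y_i>r)\le\eta^2$. By \eqref{eq:pilot}, its term in $S'$ is within $C\eta\sigma_i$ of $\sigma_i$ in norm.

The term of a light coin has second moment at most $C\lambda_i$. Its mean is at most $\E\sqrt{X_i}\cdot\sqrt r\,\E(1/Y_i)\le C_\eta\lambda_i\sqrt r$. It follows that the light terms together have norm at most $C_\eta\mu\sqrt\kappa$. If $\zeta\to\infty$, this is because $\mu=m$. If $\zeta\to0$, then $b=o(1/\kappa)$, so $r\le C_\eta/\kappa$, and \eqref{eq:mass} bounds the mean and variance of the sum. By Lemma \ref{lem:count}, $\|S'-S\|\le(C\eta+o(1))\sqrt{Nv}$.

If $\rho=1$ then $\hat S=S'$. Otherwise $1/\rho\le C_\eta/(b\kappa)$, and
\[
\|\hat S-S'\|^2\le\rho^{-1}\sum_i\E[(X_i/Y_i)\ind(Y_i>n_0)] .
\]
A light summand is at most $C\kappa$. Every summand is at most $C_\eta\sigma_i/\sqrt b$. For $p_i\ge1/2$ this follows from $\ind(Y_i>n_0)/Y_i\le(n_0Y_i)^{-1/2}$, and for $p_i<1/2$ from $\PP(Y_i>n_0)\le Jp_i$. Using $b^2v\ge1$,
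\[
\|\hat S-S'\|^2\le C_\eta\Big(\frac mb+\frac S{b^{3/2}\kappa}\Big)\le C_\eta\big(mbv+S\sqrt{mbv}\big)=o(Nv).
\]
The last claim follows from $\E|\hat S^2-S^2|\le\|\hat S-S\|\,\|\hat S+S\|$.
\end{proof}

The pieces fit together as follows.

\paragraph*{\textsf{product\_ras}}
\begin{enumerate}
\item Run \textsf{survey}. Among grid points with $v-\hat\Omega(n)\ge\theta v$, choose $n$ to minimize $mn+\hat S^2/(v-\hat\Omega(n))$.
\item Run \textsf{search} at depth $n$ on every coin. Let $\cD$ be the set of coins found.
\item Run \textsf{allocate} on $\cD$ with $v_1=(1-\theta)(v-\hat\Omega(n))$. Put $U^\pm=P^\pm\prod_iR_i^\pm$.
\item If $U^+U^-\ge e^{-2L}$, return $(1+\epsilon)(e^{-L}U^+)^{1/b}$. Otherwise discard all data and go to step 1.
\end{enumerate}

\begin{theorem}\label{thm:valid}
For every $m$, $p$, $\epsilon$ and $\delta$, each pass of \textup{\textsf{product\_ras}} returns an answer with probability at least $1-C\eta$. The algorithm is an $(\epsilon,\delta)$-ras.
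\end{theorem}

\begin{proof}
If all grid points are accurate, the chosen one has $\Omega(n)\le v$, and so $\Omega(n)\le\hat\Omega(n)+\eta v$. In step 2, $\sum\omega_i$ then has mean $\Omega(n)$ and variance at most $Cv/n_0^2$. By Chebyshev's inequality and Lemma \ref{lem:alloc}, with probability at least $1-C\eta$,
\[
-b^{-2}\ln(U^+U^-)\le\hat\Omega(n)+v_1+C\eta v\le(1-\theta^2+C\eta)v\le v .
\]
Since $b^2v=2L$, this is the test in step 4.

By Lemma \ref{lem:alloc}, part 1 of Lemma \ref{lem:search}, and the independence of the coins, $\E\,U^\pm=Z^{\pm b}$. Markov's inequality shows that, except with probability $2e^{-L}=\delta/2$,
\[
(e^{-L}U^+)^{1/b}\le Z\le(e^{-L}U^-)^{-1/b}.
\]
When the test is passed, the ratio of these bounds is at most $e^{4L/b}=e^{2\epsilon}\le(1+\epsilon)/(1-\epsilon)$. The answer then has relative error at most $\epsilon$. There are at most two passes on average, so the chance of a wrong answer is at most $\delta$.
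\end{proof}

\subsection{Running time}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider one pass. The survey costs $o(N)$ by Lemmas \ref{lem:count} and \ref{lem:survey}. Condition on its result. The bounds in the next paragraph are uniform in that result.

First, $\|\,|\cD|\,\|\le C_\eta\mu$. This is trivial if $\zeta\to\infty$. If $\zeta\to0$, then $n\le C_\eta/\kappa$, so coin $i$ is found with probability at most $C_\eta\min(1,\lambda_i/\kappa)$, and \eqref{eq:mass} applies. Since $S_\cD\le S+|\cD|\sqrt{2\kappa}$, Lemma \ref{lem:count} gives
\[
\E S_\cD^2\le S^2+o(Nv),\qquad \E|\cD|^{3/2}v^{-1/2}=o(N).
\]
Also $n\mu=o(mn+N)$, because $\mu=o(m)$ if $\zeta\to0$, while $n\le C_\eta(b+1/\kappa)=o(\bar n)$ if $\zeta\to\infty$. By Lemmas \ref{lem:search} and \ref{lem:alloc}, steps 2 and 3 cost on average at most
\begin{equation}\label{eq:cost}
(1+C\theta+o(1))K(n)+o(N),\qquad\text{where }K(n)=mn+\frac{S^2}{v-\hat\Omega(n)} .
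\end{equation}

It remains to bound $\E K(n)$. Take $n_*$ at which the expression in \eqref{eq:N} is at most $N+1$. Let $n_1$ be the first accurate grid point that is at least $(1+3\theta)n_*$, or the last grid point if there is none. Grid points are inaccurate independently with probability at most $\eta$, and consecutive points have ratio at most $1+2\eta$. Hence $\E\,n_1\le(1+C\theta)(n_*+n_0)$.

If $n_1$ is the last grid point, then $\hat\Omega(n_1)=0$. Otherwise Lemma \ref{lem:search} and the monotonicity of $nW(n)$ give $\Omega(n_1)\le(1-2\theta)W(n_*)$. In both cases
\[
v-\hat\Omega(n_1)\ge(1-2\theta)(v-W(n_*))+\theta v .
\]
So $n_1$ is eligible in step 1, and the chosen $n$ satisfies
\[
K(n)\le K(n_1)+\frac{2|\hat S^2-S^2|}{\theta v}
\le mn_1+\frac{S^2}{(1-2\theta)(v-W(n_*))}+\frac{2|\hat S^2-S^2|}{\theta v}.
\]
By Lemma \ref{lem:survey}, $\E K(n)\le(1+C\theta+o(1))N$. The passes are independent and identically distributed. So \eqref{eq:cost}, Theorem \ref{thm:valid}, and Wald's identity give $\E(T)\le(1+C\theta+o(1))N$. Choose $\eta$ with $C\theta\le\alpha$.
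\end{proof}

\section{The lower bound}

Fix $\alpha\in(0,1)$ and put $\gamma=\alpha/10$. Implied constants in this section may depend on $\alpha$. The given ras is cut off after $(1-\alpha)N$ flips.

Each short run will be paired with two instances for which no answer is correct for both. Suppose $Q$ is the law of the instance and the run under some prior on instances, and $R$ is another law. Since the ras errs with probability at most $\delta$ under $Q$, for fixed $\gamma'>0$
\begin{equation}\label{eq:com}
R\Big(\text{a wrong answer is returned},\ \ln\frac{dR}{dQ}\le(1-\gamma')L\Big)\le4e^{-\gamma'L}\to0 .
\end{equation}
Likelihood ratios will be bounded one step at a time.

\begin{lemma}\label{lem:llr}
Let $\xi_1,\xi_2,\ldots$ be finitely many martingale differences that are uniformly $o(1)$. Let $\chi_j$ be their conditional variances, and let $x\le3L$ be nonrandom. For every fixed $\gamma'\in(0,1)$,
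\[
\PP\Big(\sum\chi_j\le x,\ -\sum\ln(1+\xi_j)>x/2+\gamma'L\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Let $s=\gamma'/3$. By Taylor's theorem, the conditional mean of $(1+\xi_j)^{-s}$ is at most $\exp((1+o(1))s(1+s)\chi_j/2)$. Markov's inequality for the resulting supermartingale bounds the probability by $\exp(-s\gamma'L+s^2x/2+o(L))$, which tends to zero.
\end{proof}

In each use, $1+\xi_j$ is the conditional density of step $j$ under $Q$ relative to $R$. For example, move the rate of a coin from $\lambda$ to $\lambda\pm\beta\sigma$, where $\beta\sigma\to0$ and $\beta/\sigma\to0$. Then $\beta\sigma=o(\lambda)$, so the new rate is positive. One flip has $\xi=o(1)$ and
\begin{equation}\label{eq:flip}
\chi=\frac{(pe^{\mp\beta\sigma}-p)^2}{pq}=(1+o(1))\beta^2 .
\end{equation}

\subsection{Above the threshold}

Let $\zeta\to\infty$. Let $\tilde S\ge(1-\gamma)S$ be the sum of the $\sigma_i$ that are at least $\gamma S/m$. Move the rates of those coins by $\pm\beta\sigma_i$, with $\beta=(1+\gamma)\epsilon/\tilde S$. Then $\beta\sigma_i\le2\epsilon$. By \eqref{eq:super}, $\beta/\sigma_i=O(\epsilon m/S^2)=O(mb/N)\to0$.

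The two new values of $\ln Z$ differ by $2(1+\gamma)\epsilon$. This eventually exceeds $\ln((1+\epsilon)/(1-\epsilon))$, so any answer is wrong for one of them. By \eqref{eq:super} and \eqref{eq:flip}, eventually
\[
\sum\chi_j\le(1+o(1))\beta^2(1-\alpha)N\le2(1-2\gamma)L .
\]
Lemma \ref{lem:llr} and \eqref{eq:com} now prove Theorem \ref{thm:lower} in this case.

\subsection{Below the threshold}

Let $\zeta\to0$. Write $m'=m-\lceil L\rceil$ for the size of the pool, $\Pi$ for the law of one pool rate in $p^*$, and
\[
\langle\varphi\rangle=\int_{\lambda>0}\varphi(\lambda)\,\Pi(d\lambda).
\]
By \eqref{eq:id} and $b=o(\bar n)$, it holds that $L=o(\bar n^2v)=o(\zeta^2m)$. By \eqref{eq:mass}, $\langle1\rangle=O(\zeta)$, so most pool rates are zero.

For $n\asymp\bar n$, rounding multiplies the mean of $w_n$ by a factor between $e^{-n\kappa}=1-o(1)$ and $1$. The fixed coins contribute $O(L/\bar n^2)=o(v)$ to $W(n)$. Hence
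\begin{equation}\label{eq:pool}
m'\langle w_n\rangle=(1-o(1))W(n)-o(v).
\end{equation}

\paragraph*{Step 1: the neighbor has the same value of $N$.}
Stars denote quantities computed from $p^*$. The sum $S^*$ has mean $S$. Its variance is at most $S^2/L$, since a heavy pool coin has $\sigma_i\le S/L$. The variance of $W^*(n)$ is at most $W(n)/n^2$. So with probability tending to one, $S^*=(1+o(1))S$, and $W^*(n)=(1+o(1))W(n)+o(v)$ at every positive multiple $n\le4\bar n$ of $\gamma\bar n$.

Suppose one of the two instances has $W_1(n)<v$ at some $n\le2\bar n$. Let $n'$ be the first of these multiples that is at least $(1+\gamma)n$. The other instance has $W_2(n')\le W_1(n)/(1+\gamma)+o(v)$, and therefore
\[
v-W_2(n')\ge(v-W_1(n))/(1+\gamma).
\]
Apply this first from $p$ to $p^*$ and then in reverse. Each of $N$ and $N(p^*)$ is at most $1+\gamma+o(1)$ times the other, plus $\gamma N$. As $\gamma$ can be taken arbitrarily small, $N(p^*)/N\to1$ in probability.

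\paragraph*{Step 2: dividing up the flips.}
A \emph{search flip} is a flip of a pool position that has not shown a tail before. Let $D$ be their number. It is enough to show, for each fixed integer $j\ge1$ with $(j-1)\gamma\le1-\alpha$, that the event
\[
E_j=\{T\le(1-\alpha)N,\ (j-1)\gamma N\le D\le j\gamma N\}
\]
has probability tending to zero. Put
\[
c=\gamma\bar n,\qquad n=(j+1)c,\qquad B=(1-\alpha-(j-2)\gamma)N\ge\gamma N .
\]
On $E_j$, at most $B-\gamma N$ flips are not search flips.

Let $n''=(1+\gamma)(n+c)$. Then $mn''+(1+\gamma)B=(1+\gamma)(1-6\gamma)N<N$. By \eqref{eq:N}, this forces $W(n'')+S^2/((1+\gamma)B)\ge v$. Since $W(n+c)\ge(1+\gamma)W(n'')$,
\begin{equation}\label{eq:slack}
W(n+c)+S^2/B\ge(1+\gamma)v .
\end{equation}

Let $\lambda_*=\min(1,\ln(1/\zeta)/(4\bar n))$, so that $\bar n\lambda_*\to\infty$. Call a rate \emph{visible} if it exceeds $\lambda_*$. Let $\tilde S$ be the sum of $\sigma_i$ over the visible coins of $p$. By \eqref{eq:mass} and \eqref{eq:id},
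\[
0\le S-\tilde S\le\sqrt{2/\kappa}\;\bar nv\,\zeta^{-1/4}=o(\sqrt{Nv}).
\]
Put $\tilde\lambda=\min(\lambda,1/c)$ and $\tilde W=m'\langle\tilde\lambda^2/(e^{n\lambda}-1)\rangle$. As $\lambda^2e^{-c\lambda}\le\tilde\lambda^2$, \eqref{eq:w} gives $\tilde W\ge m'\langle w_{n+c}\rangle$. So by \eqref{eq:pool} and \eqref{eq:slack}, eventually
\[
V:=\tilde W+\tilde S^2/B\ge(1+\gamma/2)v .
\]
Set $a=(1+\gamma/8)\epsilon/V\le b$ and $\beta=a\tilde S/B$. Then
\begin{equation}\label{eq:budget}
a\tilde W+\beta\tilde S=(1+\gamma/8)\epsilon,\qquad a^2\tilde W+\beta^2B=a^2V\le2(1-\gamma/5)L .
\end{equation}

\paragraph*{Step 3: the two alternatives.}
Define $h(0)=\tau(0)=0$ and, for $\lambda>0$,
\[
h(\lambda)=\frac{a\tilde\lambda}{e^{n\lambda}-1},\qquad \tau(\lambda)=\beta\sqrt{e^\lambda-1}\;\ind(\lambda>\lambda_*) .
\]
Since $1/(1-e^{-x})\le1+1/x$,
\begin{equation}\label{eq:h}
h(\lambda)e^{n\lambda}\le2b/c=o(1).
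\end{equation}
Every visible coin has $\beta\sigma\le\beta\tilde S\le2\epsilon$ and $\beta^2/\sigma^2=O(L\bar n/N)=O(L/m)=o(1)$. So \eqref{eq:flip} applies to these coins, and $\tau(\lambda)=o(\lambda)$ uniformly over the rates that occur.

Let $\Pi^\pm$ have density $1\pm h$ relative to $\Pi$ on $\lambda>0$, with the rest of its mass at zero. The \emph{record} $\cH$ of a run consists of the algorithm's own randomness, the flips, and the rate at each pool position that shows a tail. That rate is entered at the time of the first tail, and is not shown to the algorithm.

Let $\tilde Q^\pm$ be the joint law of the record and all the rates when the pool is drawn from $\Pi^\pm$. Let $Q^\pm$ be the same law, except that every coin with nominal rate $\lambda$ is actually flipped with rate $\lambda\pm\tau(\lambda)$. The record still lists the nominal rates.

Now run the ras on $p^*$, whose rates will be written $\lambda_x$. Let $d_x$ be the number of search flips at pool position $x$. Let $\mathcal U$ be the set of pool positions that showed no tail. Given $\cH$, the rates in $\mathcal U$ are independent, and $\lambda_x$ has law $\Pi_{d_x}$, where
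\[
\Pi_d(d\lambda)=e^{-d\lambda}\,\Pi(d\lambda)/A_d,\qquad 1-O(\zeta)\le A_d\le1 .
\]
Let $E=E_j\cap\{|\mathcal U|\ge(1-\sqrt\zeta)m\}$. This event is determined by $\cH$. Since $\mathcal U$ contains every pool position of rate zero, $\PP(E_j\setminus E)\to0$.

On $E$, the averages of $d_x$ over $\mathcal U$ and over the whole pool are eventually both at most $n$. By Jensen's inequality,
\[
f(\lambda):=\frac1{|\mathcal U|}\sum_{x\in\mathcal U}e^{-\lambda d_x}\ge e^{-n\lambda}.
\]
Set $g=h/f$ on $E$, and $g=h$ off $E$. By \eqref{eq:h}, $h\le g\le2b/c$.

Form two new vectors of rates by changing positions of $\mathcal U$ independently.
\begin{itemize}
\item To get $\lambda^-$, replace a positive $\lambda_x$ by zero with probability $g(\lambda_x)$.
\item To get $\lambda^+$, replace a zero $\lambda_x$ by a draw from the measure $g\,\Pi_{d_x}/\Pi_{d_x}(\{0\})$, which has mass $o(1)$. With the remaining probability, leave it at zero.
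\end{itemize}
Given $\cH$, the rate $\lambda_x^\pm$ has density $1\pm g$ relative to $\Pi_{d_x}$ on $\lambda>0$. Let $R^\pm$ now denote the law of $(\cH,\lambda^\pm)$.

\paragraph*{Step 4: no answer fits both alternatives.}
Let $\Lambda=\sum_x\lambda_x$ and $\Lambda^\pm=\sum_x[\lambda_x^\pm\pm\tau(\lambda_x^\pm)]$, with sums over all $m$ positions. Let $M^\pm$ be the sum of $\tilde\lambda$ over the rates inserted or deleted in forming $\lambda^\pm$. Then
\[
\pm(\Lambda^\pm-\Lambda)\ge\sum_x\tau(\lambda_x)+(1-o(1))M^\pm .
\]
As in Step 1, the first sum has mean $\beta\tilde S$ and variance at most $(\beta\tilde S)^2/L$. Given a record in $E$, the mean of $M^\pm$ is
\[
\sum_{x\in\mathcal U}\langle g\tilde\lambda e^{-\lambda d_x}\rangle/A_{d_x}=(1+o(1))\,|\mathcal U|\,\langle h\tilde\lambda\rangle=(1+o(1))a\tilde W .
\]
Its variance is at most this mean divided by $c$, which is $O(\epsilon/\bar n)=o(\epsilon^2)$. So by \eqref{eq:budget}, on all of $E$ but a part of probability $o(1)$,
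\[
\Lambda^+-\Lambda^-\ge2(1+\gamma/10)\epsilon>\ln\frac{1+\epsilon}{1-\epsilon}.
\]
The answer returned is then wrong for at least one of the products $e^{-\Lambda^+}$ and $e^{-\Lambda^-}$.

\paragraph*{Step 5: comparing $R^\pm$ with $\tilde Q^\pm$.}
Generate the record one flip at a time, and then reveal the rates in $\mathcal U$ one at a time. The conditional laws differ only at search flips and at these last reveals. Under $\Pi^\pm$, the chance of $d$ initial heads is $A_d(1\mp e_d)$, where
\[
e_d=\langle h(1-e^{-d\lambda})\rangle/A_d\le\bar e,\qquad\bar e=O(\zeta b/\bar n).
\]

Consider a search flip that follows $d$ heads. Under $R^\pm$, it gives a tail with entered rate $\lambda$ according to the measure $(1-e^{-\lambda})\Pi_d(d\lambda)$. For this outcome $1+\xi=(1\pm h)/(1\mp e_d)$, so $|\xi|\le(1+o(1))(h+\bar e)$.

Consider a reveal at a position with $d_x=d$. The outcome $\lambda>0$ has $1+\xi=(1\pm h)/((1\mp e_d)(1\pm g))$, so $|\xi|\le(1+o(1))(g-h+\bar e)$.

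In either kind of step, the one remaining outcome is a head or a zero rate, and it has probability $1-O(\zeta)$. Since $\xi$ has mean zero, its value there is also $o(1)$. By the Cauchy--Schwarz inequality, that outcome changes $\chi$ only by a factor $1+O(\zeta)$.

Sum over all steps, using $\sum_{d<d_x}(1-e^{-\lambda})e^{-d\lambda}=1-e^{-\lambda d_x}$ and Jensen's inequality over the pool. On $E$ this gives
\[
\sum\chi\le(1+o(1))\,m'\big\langle(1-e^{-n\lambda})(h+\bar e)^2+f\,(g-h+\bar e)^2\big\rangle .
\]
Here $f(g-h)^2=h^2(1-f)^2/f$, which decreases in $f\le1$. So with $\bar e$ removed, the integrand is at most
\[
h^2\big[(1-e^{-n\lambda})+(1-e^{-n\lambda})^2e^{n\lambda}\big]=h^2(e^{n\lambda}-1)=\frac{a^2\tilde\lambda^2}{e^{n\lambda}-1}.
\]
By \eqref{eq:id}, $m'\langle\bar e^2\rangle=O(\zeta^3mb^2/\bar n^2)=O(\zeta L)$. Since $a^2\tilde W\le2L$, the triangle inequality gives $\sum\chi\le a^2\tilde W+o(L)$. By Lemma \ref{lem:llr}, on all of $E$ but a part of probability $o(1)$,
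\begin{equation}\label{eq:part1}
\ln\frac{dR^\pm}{d\tilde Q^\pm}(\cH,\lambda^\pm)\le a^2\tilde W/2+o(L).
\end{equation}

\paragraph*{Step 6: comparing $\tilde Q^\pm$ with $Q^\pm$.}
This density is the likelihood ratio of the flips given the nominal rates. First evaluate it at the original rates $\lambda_x$. Only flips of visible coins contribute.

The mean number of visible pool coins is $O(\zeta m)$, and each shows its first tail after $O(\bar n)$ flips on average. So with probability $1-o(1)$ they receive at most $\gamma N$ search flips. On $E$, the visible coins then receive at most $B$ flips in all. Apply Lemma \ref{lem:llr} with all rates known at the start. By \eqref{eq:flip}, on all of $E$ but a part of probability $o(1)$, the log likelihood ratio is at most $\beta^2B/2+o(L)$.

Passing from the original rates to $\lambda^\pm$ adds $\tau(\lambda)d_x$ for each rate $\lambda$ inserted or deleted at $x$. The weights $e^{-\lambda d_x}$ decrease in $d_x$, so on $E$ the average of $d_x$ over $\mathcal U$ with these weights is at most $n$. By \eqref{eq:h}, the conditional mean of the added amount is at most
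\[
(1+o(1))\,n\,m'\langle h\tau\rangle=O\big(b\,e^{-n\lambda_*}\beta\tilde S\big)=o(L).
\]
The amount is nonnegative, so Markov's inequality applies. On all of $E$ but a part of probability $o(1)$,
\begin{equation}\label{eq:part2}
\ln\frac{d\tilde Q^\pm}{dQ^\pm}(\cH,\lambda^\pm)\le\beta^2B/2+o(L).
\end{equation}

Add \eqref{eq:part1} and \eqref{eq:part2}, and use \eqref{eq:budget}. On all of $E$ but a part of probability $o(1)$, both values of $\ln(dR^\pm/dQ^\pm)$ are at most $(1-\gamma/6)L$. By Step 4, the answer is also wrong for one of the two instances. Applying \eqref{eq:com} once for each sign gives $\PP(E)\to0$. This completes the proof of Theorem \ref{thm:lower}. \qed

\section{Conclusion}

For one Bernoulli mean, the factor $1-p$ can be learned in a first stage at negligible cost. For a product of $m$ means this stays true above $m^{3/2}\epsilon^{-1}\sqrt{\ln(1/\delta)}$ flips, and can fail below that level. On both sides of the threshold the optimal running time is, to first order,
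\[
\inf_{n:\,W(n)<v}\left\{mn+\frac{S^2}{v-W(n)}\right\},\qquad W(n)=\sum_i\frac{p_i^n\ln^2p_i}{1-p_i^n},\qquad v=\frac{\epsilon^2}{2\ln(4/\delta)} .
\]

Some questions remain. The leading constant has not been found in the two excluded windows, or for fixed $\delta$. Below the threshold, the lower bound concerns the resampled neighbor $p^*$ rather than the exact list of means. The estimate is biased. Finally, the parameters were chosen to keep the proofs short, and would need tuning before the algorithm is used in practice.

\end{document}
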